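\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}

\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\GG{{\mathbb G}}
\def\G{{\mathcal G}}
\def\C{{\mathcal C}}
\def\D{{\mathcal D}}
\def\O{{\mathcal O}}
\def\W{{\mathbf W}}
\def\va{{\mathbf a}}
\def\a{\alpha}
\def\e{\epsilon}
\def\ip#1#2{{\langle {#1},{#2}\rangle}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A short proof of the equivalence theorem for eignets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\XX$ be a compact Riemannian manifold, and $G$ be a kernel on $\XX$ whose coefficients in an orthonormal system decay like a power of the frequency. Mhaskar proved that the smoothness of a function in $L^p$, $1\le p\le\infty$, is characterized by the rate at which eignets $\sum_y a_yG(\circ,y)$ approximate it, the rate being measured by the minimal separation of the centers $y$. We give a short, self-contained proof of this theorem, starting from the Gaussian upper bound for the heat kernel. The converse part comes from comparing the heat flow at two times. The proof needs no pointwise localization theorem, no lower bound for the spectral function, no matrix inversion, and no Bernstein inequality for eignets. It also shows that the sets of centers need not be nested.
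\end{abstract}

\section{Introduction}
Diffusion geometry studies functions on a manifold $\XX$ through an orthonormal system $\{\phi_k\}$, frequencies $\ell_k\uparrow\infty$, and the heat kernel
$$
K_t(x,y)=\sum_{k\ge0}\exp(-\ell_k^2t)\phi_k(x)\phi_k(y).
$$
Coifman and Maggioni \cite{cm} built wavelets from this kernel, and Maggioni and Mhaskar \cite{mm} studied approximation by finite combinations of the $\phi_k$. In \cite{eignet}, Mhaskar considered the analogue of radial basis function networks in this setting. These are the \emph{eignets} $\sum_{y\in\C}a_yG(\circ,y)$, where $\C\subset\XX$ is finite, $G(x,y)=\sum_k b(\ell_k)\phi_k(x)\phi_k(y)$, and $b(t)$ behaves like $t^{-\beta}$. His main result is an equivalence theorem \cite[Theorem~3.3]{eignet}. If $\a$ is the dimension and $0<\gamma<\beta-\a/p'$, then a function has smoothness $\gamma$ in $L^p$ exactly when eignets with centers about $1/m$ apart approximate it with error $\O(m^{-\gamma})$. Moreover, explicit linear operators attain this rate.

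The proof in \cite{eignet} rests on a pointwise localization theorem for spectral kernels, quoted from \cite{mm,fm}. For the converse part, a Tauberian argument first bounds $\sum_{\ell_k\le L}\phi_k(x)^2$ from below. This makes the matrix of a band-pass kernel diagonally dominant, and inverting the matrix bounds the coefficients of an eignet by its norm. That bound and an approximation of eignets by polynomials give a Bernstein inequality. Finally, a general theorem on nested spaces \cite[Chapter~7]{dl} turns the Bernstein inequality into the converse theorem. Mhaskar, Narcowich, Prestin, and Ward \cite{mnpw} had used the route through coefficient bounds and a Bernstein inequality on the sphere, and J.~P.~Ward \cite{ward} followed it on $\RR^d$. In $L^2$, the recent converse theorems of Wenzel \cite[Theorem~1(i)]{wenzel} and of Liu, Mao, and Xu \cite[Corollary~1]{lmx} also combine a Bernstein inequality with nested centers. We know of no other proof of Mhaskar's theorem in its full generality.

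The purpose of this paper is to give a more direct proof. Let $\D$ divide the $k$-th coefficient of a function by $b(\ell_k)$, and let $T_L$ be the heat operator at time $L^{-2}$. For an eignet $\Psi$,
$$
T_L\D\Psi=\sum_{y\in\C}a_yK_{1/L^2}(\circ,y).
$$
When $1/L$ is small compared with the separation of $\C$, this is a sum of almost disjoint bumps. Its $L^p$ norm is therefore comparable to $L^{\a/p'}(\sum|a_y|^p)^{1/p}$. Comparing the scales $L$ and $\lambda L$ eliminates the coefficients. For a function $f$ which is well approximated by eignets, it follows that $N(L)=L^{\gamma-\beta}\|T_L\D f\|_p$ satisfies
$$
N(\lambda L)\le \tfrac12N(L)+c(f)
$$
for a fixed large $\lambda$. Hence $N$ is bounded, which means that $f$ has smoothness $\gamma$. Eignets with different centers are never subtracted from each other, so nesting plays no role.

Several ingredients are borrowed. The operators, and the splitting of their error into low and high frequencies, come from \cite{eignet}. In place of the localization theorem we prove a norm estimate, Lemma~\ref{multlemma}, by the Fourier method of Dixmier \cite{dixmier}, as applied to heat semigroups by Hulanicki \cite{hulanicki} and Hebisch \cite{hebisch}. Describing smoothness by dyadic blocks or by the heat semigroup is classical; see \cite{mm,kp} for settings like ours. The iteration over scales is modeled on Campanato's comparison method in elliptic regularity \cite[Chapter~III]{giaquinta}. What we believe to be new is the above proof of the converse theorem, and its validity without nesting. None of these works is needed to check the proofs.

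Section~\ref{setupsect} lists the assumptions, and Section~\ref{mainsect} states the theorems. Section~\ref{abstractsect} introduces a common notation for functions and measures. The auxiliary estimates are in Section~\ref{techsect}, and the theorems are proved in Section~\ref{proofsect}.

\section{The set up}\label{setupsect}
Every assumption in this section is among those of \cite[Theorem~3.3]{eignet}, or is weaker. The letters $c,c_1,\dots$ stand for positive constants which may change from one use to the next. They depend only on the fixed data of this section, on the exponents, and on the cutoff $h$ of Section~\ref{mainsect}. Constants written $c(f)$, or implied by $\O$, may also depend on the target function and its given approximants.

\subsection{The manifold}
Let $\XX$ be a compact Riemannian manifold with geodesic distance $\rho$; any compact metric space would serve as well. We write $B(x,r)$ for the closed ball. Let $\mu$ be a Borel probability measure such that, for some $\a>0$,
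\begin{equation}\label{ball}
\mu(B(x,r))\le cr^\a,\qquad x\in\XX,\ r>0.
\end{equation}
The norms $\|\circ\|_p$, $1\le p\le\infty$, and the pairing $\ip{\circ}{\circ}$ refer to $\mu$. We put $1/p+1/p'=1$ and $\dist(p;f,V)=\inf_{P\in V}\|f-P\|_p$. The $p$-norm of a finite vector $\va$ is written $|\va|_p$.

Let $\phi_0\equiv1,\phi_1,\dots$ be continuous, real, orthonormal functions, and let $0=\ell_0\le\ell_1\le\cdots$ tend to infinity. The elements of the spaces $\Pi_L=\mathrm{span}\{\phi_k:\ell_k\le L\}$ are called diffusion polynomials, and $X^p$ is the closure of $\bigcup_L\Pi_L$ in $L^p$. We assume the Gaussian upper bound
\begin{equation}\label{gauss}
|K_t(x,y)|\le c_1t^{-\a/2}\exp(-c_2\rho(x,y)^2/t),\qquad 0<t\le1,\ x,y\in\XX.
\end{equation}
The kernel is allowed to change sign.

Taking $x=y$ and $t=L^{-2}$ gives $\sum_{\ell_k\le L}\phi_k(x)^2\le cL^\a$ for $L\ge1$. Integration and the Schwarz inequality then give
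\begin{equation}\label{count}
\dim\Pi_L\le cL^\a,\qquad \sum_{\ell_k\le L}|\phi_k(x)|\le cL^\a,\qquad L\ge1,\ x\in\XX.
\end{equation}
So the series for $K_t$ converges absolutely and uniformly. Since $\phi_0\equiv1$,
\begin{equation}\label{mass}
\int K_t(x,y)\,d\mu(x)=1,\qquad y\in\XX.
\end{equation}

\noindent\textsc{Product assumption.} There is $A\ge2$ such that
$$
\e_L:=\max_{\ell_j,\ell_k\le L}\dist(\infty;\phi_j\phi_k,\Pi_{AL})
$$
tends to $0$ faster than every power of $1/L$ as $L\to\infty$.

\subsection{Data sets and weights}
The minimal separation $q(\C)$ of a finite set $\C\subset\XX$ is the least distance between two of its points. We fix $\kappa\in(0,1]$ and finite sets $\C_m$ with
$$
q(\C_m)\ge\kappa/m,\qquad m=1,2,\dots.
$$
Each $\C_m$ is assumed to carry $1/m$-regular quadrature weights $\W_m=\{w_y\}_{y\in\C_m}$ of order $Am$. This means that $\sum_yw_yP(y)=\int P\,d\mu$ for $P\in\Pi_{Am}$, and that
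$$
\sum_{y\in\C_m\cap B(x,r)}|w_y|\le c\{\mu(B(x,r))+m^{-\a}\},\qquad x\in\XX,\ r>0.
$$
Regularity will be used only through its consequences
\begin{equation}\label{weights}
|w_y|\le cm^{-\a},\qquad \sum_{y\in\C_m}|w_y|\le c.
\end{equation}

\subsection{Eignets}
Fix an integer $S>\a$ and a number $\beta>0$. Let $b$ be a \emph{mask of type $\beta$}: an even function in $C^S(\RR)$ with $b(t)=(1+t)^{-\beta}F_b(\log t)$ for $t>0$, where $F_b,F_b',\dots,F_b^{(S)}$ are bounded and $\inf F_b>0$.

For $\beta>\a/p'$, we denote by $G(\circ,y)$ the element of $X^p$ with $\ip{G(\circ,y)}{\phi_k}=b(\ell_k)\phi_k(y)$ for all $k$. Its existence and uniqueness are checked in Section~\ref{polysect}. The eignets with centers $\C$ form the space $\G(\C)=\mathrm{span}\{G(\circ,y):y\in\C\}$.

\section{Main results}\label{mainsect}
We recall the smoothness classes and the operators of \cite{eignet}. Let $(\Delta^*)^r$ and $\D$ multiply the coefficient $\ip{f}{\phi_k}$ by $(1+\ell_k)^r$ and by $1/b(\ell_k)$, respectively. Put $W^p_r=\{f\in X^p:(\Delta^*)^rf\in X^p\}$, and
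$$
\omega_r(p;f,t)=\inf_{f_1\in W^p_r}\{\|f-f_1\|_p+t^r\|(\Delta^*)^rf_1\|_p\}.
$$
For $\gamma>0$ and an integer $r>\gamma$, the class $H^p_\gamma$ consists of all $f\in X^p$ with $\omega_r(p;f,t)\le c(f)t^\gamma$ for $0<t\le1$. Lemma~\ref{blocklemma} shows that the choice of $r$ does not matter.

Fix an even function $h\in C^\infty(\RR)$ which is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1/2]$, and vanishes on $[1,\infty)$. From the coefficients of $f$, or from its values on $\C_m$, one forms the diffusion polynomials
\begin{align*}
\sigma_Lf&=\sum_kh(\ell_k/L)\ip{f}{\phi_k}\phi_k,\\
\sigma_m(\C_m;\W_m;f)&=\sum_kh(\ell_k/m)\Big\{\sum_{y\in\C_m}w_yf(y)\phi_k(y)\Big\}\phi_k.
\end{align*}
A diffusion polynomial $P$ is converted to an eignet by
$$
\GG(\C_m;\W_m;P)=\sum_{y\in\C_m}w_y(\D P)(y)G(\circ,y).
$$
The direct theorem says that this conversion preserves the rate of approximation.

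\begin{theorem}\label{directtheo}
Let $1\le p\le\infty$, $\beta>\a/p'$, $0<\gamma<\beta$, and $f\in H^p_\gamma$. If $P_m\in\Pi_m$ and $\|f-P_m\|_p=\O(m^{-\gamma})$, then $\|f-\GG(\C_m;\W_m;P_m)\|_p=\O(m^{-\gamma})$.
\end{theorem}

The equivalence theorem reads as follows.

\begin{theorem}\label{equivtheo}
Let $1\le p\le\infty$, $0<\gamma<\beta-\a/p'$, and $f\in X^p$. The following conditions are equivalent.\\
{\rm (a)} $f\in H^p_\gamma$.\\
{\rm (b)} $\sup_{m\ge1}m^\gamma\|f-\GG(\C_m;\W_m;\sigma_mf)\|_p<\infty$.\\
{\rm (c)} $\sup_{m\ge1}m^\gamma\dist(p;f,\G(\C_m))<\infty$.\\
If $p=\infty$, they are also equivalent to\\
{\rm (d)} $\sup_{m\ge1}m^\gamma\|f-\GG(\C_m;\W_m;\sigma_m(\C_m;\W_m;f))\|_\infty<\infty$.
\end{theorem}

This contains \cite[Theorem~3.3]{eignet}. There the sets $\C_m$ are also required to be nested and quasi-uniform, the weights have order $2Am$, and $K_t$ is assumed to satisfy a gradient estimate and a lower bound on the diagonal. Our proof of (c)$\Rightarrow$(a) uses neither the weights nor the product assumption.

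\section{An abstraction}\label{abstractsect}
By a \emph{series} we mean a formal sum $u=\sum_k\hat u(k)\phi_k$ whose coefficients grow at most polynomially in $\ell_k$. By \eqref{count}, a finite signed measure $\nu$ defines a series, with $\hat\nu(k)=\int\phi_k\,d\nu$. A function $f\in L^1$ is treated as the measure $f\mu$. For a function $v$ of at most polynomial growth on $[0,\infty)$, let
$$
v(\ell)u=\sum_kv(\ell_k)\hat u(k)\phi_k.
$$
All these operators commute. If $v$ decays faster than every power, the sum converges uniformly by \eqref{count}, and we regard it as a continuous function; it belongs to every $X^p$.

In this notation, $\D=1/b(\ell)$ and $\sigma_L=h(\ell/L)$. For $L\ge1$ and $n\ge1$ we put
$$
T_L=\exp(-\ell^2/L^2),\qquad \tau_0=\sigma_1,\qquad \tau_n=\sigma_{2^n}-\sigma_{2^{n-1}}=g(\ell/2^n),
$$
where $g(t)=h(t)-h(2t)$, $t\ge0$, is supported in $[1/4,1]$. On measures, $T_L$ acts by integration against the kernel $T_L(x,y):=K_{1/L^2}(x,y)$.

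Let $\delta_y$ be the unit mass at $y$, and write $\delta_\va=\sum_{y\in\C}a_y\delta_y$ for $\va=(a_y)_{y\in\C}$. Then
\begin{equation}\label{dpsi}
\Psi=\sum_{y\in\C}a_yG(\circ,y)\quad\mbox{satisfies}\quad \Psi=b(\ell)\delta_\va,\quad \D\Psi=\delta_\va.
\end{equation}
With $\nu_m=\sum_{y\in\C_m}w_y\delta_y$, the two discrete operators become
\begin{equation}\label{operators}
\GG(\C_m;\W_m;P)=b(\ell)\big((\D P)\nu_m\big),\qquad \sigma_m(\C_m;\W_m;f)=\sigma_m(f\nu_m).
\end{equation}

\section{Technical preparation}\label{techsect}
Throughout this section, $1\le p\le\infty$ and $L\ge1$. We use Schur's test, a consequence of H\"older's inequality: if the integrals (or sums) of $|\Phi(x,y)|$ in $x$ and in $y$ are bounded by $A_1$ and $A_\infty$ respectively, then the operator $f\mapsto\int\Phi(\circ,y)f(y)$ has $p$-norm at most $A_1^{1/p}A_\infty^{1/p'}$.

\subsection{Kernels}
By \eqref{gauss},
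\begin{equation}\label{decay}
|T_L(x,y)|\le cL^\a e^{-2L\rho(x,y)}.
\end{equation}
For a finite positive measure $\nu$, Fubini's theorem gives
\begin{equation}\label{layer}
\int e^{-L\rho(x,y)}\,d\nu(x)=\int_0^\infty\nu(B(y,s/L))e^{-s}\,ds.
\end{equation}
For $\nu=\mu$ this is at most $cL^{-\a}$. Hence there is a constant $M\ge2$ with
\begin{equation}\label{moment}
\int|T_L(x,y)|e^{L\rho(x,y)}\,d\mu(x)\le M,\qquad y\in\XX.
\end{equation}
In particular, $\|T_Lf\|_p\le M\|f\|_p$. From \eqref{decay} and \eqref{moment} we also get $\|T_L(\circ,y)\|_p\le cL^{\a/p'}$. From \eqref{mass} and \eqref{moment},
\begin{equation}\label{half}
\int_{B(y,R/L)}|T_L(x,y)|\,d\mu(x)\ge1-Me^{-R}\ge\frac12,\qquad R\ge R_0:=\log(2M).
\end{equation}
Taking $R=R_0$, $L=R_0/r$, and using \eqref{decay}, we recover the known bound
\begin{equation}\label{balllow}
\mu(B(y,r))\ge cr^\a,\qquad 0<r\le1.
\end{equation}
Thus $\|\circ\|_\infty$ is the maximum norm on continuous functions, and we may take the elements of $X^\infty$ to be continuous.

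The first lemma says that heat kernels at separated points behave like functions with disjoint supports.

\begin{lemma}\label{bumplemma}
There is a constant $\Lambda\ge1$ such that, if $m\ge1$, $q(\C)\ge\kappa/m$, and $\va=(a_y)_{y\in\C}$, then
\begin{align}
\|T_L\delta_\va\|_p&\le cL^{\a/p'}|\va|_p,\qquad L\ge m,\label{upper}\\
\|T_L\delta_\va\|_p&\ge cL^{\a/p'}|\va|_p,\qquad L\ge\Lambda m.\label{lower}
\end{align}
\end{lemma}

\begin{Proof}
Let $L\ge m$. The balls $B(y,\kappa/(3L))$, $y\in\C$, are disjoint. By \eqref{ball} and \eqref{balllow}, a ball of radius $s/L$ therefore contains at most $c(1+s)^\a$ points of $\C$. So \eqref{layer}, for the counting measure of $\C$, gives $\sum_{y\in\C}e^{-L\rho(x,y)}\le c$ for all $x$. By Schur's test,
$$
E(x):=L^\a\sum_{y\in\C}|a_y|e^{-L\rho(x,y)}\quad\mbox{satisfies}\quad\|E\|_p\le cL^{\a/p'}|\va|_p.
$$
Since $|T_L\delta_\va|\le cE$, we have \eqref{upper}.

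Now let $R\ge R_0$ and $L\ge3Rm/\kappa$, so that the balls $B(y,R/L)$, $y\in\C$, are disjoint. Let $\psi_y$ equal $T_L(\circ,y)$ on $B(y,R/L)$ and $0$ elsewhere. By \eqref{half}, H\"older's inequality, and \eqref{ball}, we have $\|\psi_y\|_p\ge c_1(L/R)^{\a/p'}$. By \eqref{decay}, $|T_L\delta_\va-\sum_ya_y\psi_y|\le ce^{-R}E$. As the $\psi_y$ have disjoint supports,
$$
\|T_L\delta_\va\|_p\ge\big(c_1R^{-\a/p'}-c_2e^{-R}\big)L^{\a/p'}|\va|_p,
$$
where $c_1,c_2$ do not depend on $R$. Fix $R$ so that the bracket is positive, and take $\Lambda=3R/\kappa$.
\end{Proof}

The second lemma bounds every other operator we need by the heat operator. We write $\|H\|_{C^S}=\max_{0\le k\le S}\sup|H^{(k)}|$.

\begin{lemma}\label{multlemma}
Let $H\in C^S[0,\infty)$ be constant on $[0,1/8]$ and zero on $[2,\infty)$. Then, for every series $u$,
$$
\|H(\ell/L)u\|_p\le c\|H\|_{C^S}\|T_Lu\|_p.
$$
\end{lemma}

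\begin{Proof}
Put $z_k=\exp(-\ell_k^2/L^2)\in(0,1]$. The operator $T_L$ is bounded and self-adjoint on complex $L^2$. For $n\in\mathbb Z$ and $y\in\XX$, let
$$
E_n(\circ,y)=e^{inT_L}\big(T_L(\circ,y)\big)=\sum_kz_ke^{inz_k}\phi_k(y)\phi_k.
$$
Since $e^{inT_L}$ is unitary, $\|E_n(\circ,y)\|_2\le cL^{\a/2}$. Next, let $\|f\|_*=\|e^{L\rho(\circ,y)}f\|_1$. By \eqref{moment} and the triangle inequality for $\rho$, we have $\|T_Lf\|_*\le M\|f\|_*$ and $\|T_L(\circ,y)\|_*\le M$. The exponential series then gives $\|E_n(\circ,y)\|_*\le Me^{M|n|}$. We use the first bound on the ball $B(y,R/L)$, where $R=M(1+|n|)$, and the second outside it:
\begin{equation}\label{growth}
\|E_n(\circ,y)\|_1\le cR^{\a/2}+Me^{M|n|-R}\le c(1+|n|)^{\a/2}.
\end{equation}

The function $F(z)=z^{-2}H(\sqrt{\log(1/z)})$, $0<z\le1$, vanishes for $z\le e^{-4}$ and equals $H(0)z^{-2}$ for $z\ge e^{-1/64}$. Extend it by $0$ on $[-\pi,0]$, by $H(0)z^{-2}h(z/2)$ on $[1,\pi]$, and then periodically. The extension satisfies $\|F\|_{C^S}\le c\|H\|_{C^S}$. Write $F(z)=\sum_nd_ne^{inz}$. Since $2S\ge S+1>\a+1$, the Schwarz inequality and Parseval's identity give
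$$
\sum_n|d_n|(1+|n|)^{\a/2}\le c\Big\{\sum_n|d_n|^2(1+|n|)^{2S}\Big\}^{1/2}\le c\|H\|_{C^S}.
$$
By \eqref{growth} and Schur's test, the symmetric kernel
$$
\sum_nd_nE_n(x,y)=\sum_kz_kF(z_k)\phi_k(x)\phi_k(y)
$$
defines an operator of norm at most $c\|H\|_{C^S}$ on $L^p$. This operator maps $T_Lu$ to $H(\ell/L)u$, because $z_k^2F(z_k)=H(\ell_k/L)$.
\end{Proof}

\subsection{Diffusion polynomials}\label{polysect}
For $s\in\RR$ and $v\in C[0,\infty)\cap C^S(0,\infty)$, put
$$
[v]_s=\max_{0\le k\le S}\ \sup_{t>0}\,(1+t)^{-s}|t^kv^{(k)}(t)|.
$$
By the chain and product rules, $[(1+t)^s]_s$, $[b]_{-\beta}$, and $[1/b]_\beta$ are finite.

\begin{cor}\label{blockcor}
For every series $u$, every $n\ge0$, and every $f\in L^p$,
\begin{gather}
\|\sigma_Lu\|_p\le c\|T_Lu\|_p,\qquad\|\tau_nu\|_p\le c\|T_{2^n}u\|_p,\label{byheat}\\
\|v(\ell)\tau_nu\|_p\le c[v]_s2^{ns}\|\tau_nu\|_p,\label{order}\\
\|T_L\D f\|_p\le cL^\beta\|f\|_p.\label{smoothing}
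\end{gather}
In particular, the operators $\sigma_L$ and $\tau_n$ are uniformly bounded on $L^p$.
\end{cor}

\begin{Proof}
For \eqref{byheat}, take $H=h$ and $H=g$ in Lemma~\ref{multlemma}. For \eqref{order} with $n\ge1$, apply the lemma to $\tau_nu$, with $L=2^n$ and $H(t)=\{h(t/2)-h(4t)\}v(2^nt)$. The factor in braces equals $1$ on $[1/4,1]$ and vanishes outside $[1/8,2]$. Hence $H(\ell/2^n)\tau_n=v(\ell)\tau_n$ and $\|H\|_{C^S}\le c[v]_s2^{ns}$. The case $n=0$ holds because $\Pi_1$ is finite dimensional.

For \eqref{smoothing}, let $v(t)=e^{-t^2/L^2}/b(t)$. For $k\le S$,
$$
\Big|t^k\frac{d^k}{dt^k}e^{-t^2/L^2}\Big|\le c(1+t/L)^{-\beta-1}\le c\min\{1,L^{\beta+1}(1+t)^{-\beta-1}\}.
$$
So $[v]_\beta\le c$ and $[v]_{-1}\le cL^{\beta+1}$. Now $T_L\D f=\sum_nv(\ell)\tau_nf$, with uniform convergence, and \eqref{order} gives
$$
\|T_L\D f\|_p\le c\Big\{\sum_{2^n\le L}2^{n\beta}+L^{\beta+1}\sum_{2^n>L}2^{-n}\Big\}\|f\|_p\le cL^\beta\|f\|_p.
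$$
\end{Proof}

Since $\sigma_L$ is the identity on $\Pi_{L/2}$, the corollary implies
\begin{equation}\label{nearbest}
\|f-\sigma_Lf\|_p\le c\dist(p;f,\Pi_{L/2}).
\end{equation}
Hence every $f\in X^p$ equals $\sum_n\tau_nf$ in $L^p$, and is determined by its coefficients. Also, \eqref{order} and \eqref{byheat} give $\|b(\ell)\tau_n\delta_y\|_p\le c2^{-n(\beta-\a/p')}$. So for $\beta>\a/p'$ the sum $\sum_nb(\ell)\tau_n\delta_y$ converges in $X^p$, and its limit is the function $G(\circ,y)$.

Next comes the usual description of $H^p_\gamma$ by dyadic blocks.

\begin{lemma}\label{blocklemma}
Let $\gamma>0$ and $f\in X^p$. Then $f\in H^p_\gamma$ if and only if $\|\tau_nf\|_p=\O(2^{-n\gamma})$. In that case, $\dist(p;f,\Pi_L)=\O(L^{-\gamma})$.
\end{lemma}

\begin{Proof}
For $f_1\in W^p_r$, \eqref{order} with $v(t)=(1+t)^{-r}$ gives
$$
\|\tau_nf\|_p\le c\|f-f_1\|_p+c2^{-nr}\|(\Delta^*)^rf_1\|_p.
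$$
So $\|\tau_nf\|_p\le c\,\omega_r(p;f,2^{-n})$. Conversely, if $\|\tau_nf\|_p=\O(2^{-n\gamma})$, then the choice $f_1=\sigma_{2^J}f$ gives
$$
\omega_r(p;f,2^{-J})\le\sum_{n>J}\|\tau_nf\|_p+c2^{-Jr}\sum_{n\le J}2^{nr}\|\tau_nf\|_p=\O(2^{-J\gamma}).
$$
The first sum also bounds $\dist(p;f,\Pi_{2^J})$. Monotonicity extends both estimates to non-dyadic values.
\end{Proof}

The last lemma estimates the quadrature error at high and at low frequencies.

\begin{lemma}\label{quadlemma}
Let $Q\in\Pi_m$, and let $\eta$ be the measure $Q\nu_m-Q\mu$. Then
\begin{align}
\|T_L\eta\|_p&\le c(L/m)^{\a/p'}\|Q\|_p,\qquad L\ge m,\label{high}\\
\sum_{\ell_k\le m}|\hat\eta(k)\phi_k(x)|&\le cm^{-\beta}\|Q\|_p,\qquad x\in\XX.\label{low}
\end{align}
\end{lemma}

\begin{Proof}
For any $\va=(a_y)_{y\in\C_m}$, \eqref{byheat} and \eqref{upper}, with the exponent $p'$, give
$$
\Big|\sum_ya_yQ(y)\Big|=|\ip{\sigma_{2m}\delta_\va}{Q}|\le cm^{\a/p}|\va|_{p'}\|Q\|_p.
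$$
By duality and \eqref{weights}, the vector $(w_yQ(y))_{y\in\C_m}$ has $p$-norm at most $cm^{-\a/p'}\|Q\|_p$. Now \eqref{high} follows from \eqref{upper} and $\|T_LQ\|_p\le M\|Q\|_p$.

The measure $\nu_m-\mu$ annihilates $\Pi_{Am}$ and has total variation at most $c$. Hence $|\int\phi_j\phi_k\,d(\nu_m-\mu)|\le c\e_m$ whenever $\ell_j,\ell_k\le m$. For $\ell_k\le m$, this and \eqref{count} give
$$
|\hat\eta(k)|\le c\e_m\sum_{\ell_j\le m}|\ip{Q}{\phi_j}|\le c\e_mm^\a\|Q\|_1.
$$
By \eqref{count} again, the left side of \eqref{low} is at most $c\e_mm^{2\a}\|Q\|_p$. The product assumption gives $\e_mm^{2\a}\le cm^{-\beta}$.
\end{Proof}

\section{Proofs of the main results}\label{proofsect}

\noindent\textsc{Proof of Theorem~\ref{directtheo}.}
Let $2^J\le m<2^{J+1}$, $Q=\D P_m$, and $\eta=Q\nu_m-Q\mu$. By \eqref{operators}, the function $\GG(\C_m;\W_m;P_m)-P_m\in X^p$ has the series $b(\ell)\eta$. It therefore equals $b(\ell)\sigma_{2^J}\eta+\sum_{n>J}b(\ell)\tau_n\eta$. We estimate the first term by \eqref{low}, and the others by \eqref{order}, \eqref{byheat}, and \eqref{high}. Since $\beta>\a/p'$,
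$$
\|\GG(\C_m;\W_m;P_m)-P_m\|_p\le c\Big\{m^{-\beta}+\sum_{n>J}2^{-n\beta}(2^n/m)^{\a/p'}\Big\}\|Q\|_p\le cm^{-\beta}\|Q\|_p.
$$
Now $P_m=\sum_{n\le J+2}\tau_nP_m$. For these $n$, Lemma~\ref{blocklemma} gives
$$
\|\tau_nP_m\|_p\le\|\tau_nf\|_p+c\|f-P_m\|_p\le c(f)2^{-n\gamma}.
$$
By \eqref{order}, $\|Q\|_p\le c(f)\sum_{n\le J+2}2^{n(\beta-\gamma)}\le c(f)m^{\beta-\gamma}$, and the theorem follows.
\qed

\noindent\textsc{Proof of Theorem~\ref{equivtheo}.}
Each of (b) and (d) obviously implies (c).

\medskip
(a)$\Rightarrow$(b). By \eqref{nearbest} and Lemma~\ref{blocklemma}, Theorem~\ref{directtheo} applies with $P_m=\sigma_mf$.

\medskip
(a)$\Rightarrow$(d). Let $Q\in\Pi_{m/2}$ be a best uniform approximation to $f$. Then $\|Q\|_\infty\le2\|f\|_\infty$ and $\|f-Q\|_\infty=\O(m^{-\gamma})$. Since $\sigma_mQ=Q$,
$$
\sigma_m(f\nu_m)-Q=\sigma_m\big((f-Q)\nu_m\big)+\sigma_m(Q\nu_m-Q\mu).
$$
The first term is bounded by $c\|f-Q\|_\infty$, by \eqref{byheat}, \eqref{upper}, and \eqref{weights}. The second is bounded by $cm^{-\beta}\|f\|_\infty$, by \eqref{low}. So Theorem~\ref{directtheo} applies with $P_m=\sigma_m(f\nu_m)$.

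\medskip
(c)$\Rightarrow$(a). Let $L\ge\Lambda$ and $m=\lfloor L/\Lambda\rfloor$. By (c), there is $\Psi\in\G(\C_m)$ with $\|f-\Psi\|_p\le c(f)L^{-\gamma}$. By \eqref{dpsi} and the two halves of Lemma~\ref{bumplemma},
$$
\|T_{\lambda L}\D\Psi\|_p\le c_0\lambda^{\a/p'}\|T_L\D\Psi\|_p,\qquad\lambda\ge1,
$$
where $c_0$ does not depend on $\lambda$, $L$, or $\Psi$. We replace $\Psi$ by $f$ on both sides, using \eqref{smoothing} for $f-\Psi$:
$$
\|T_{\lambda L}\D f\|_p\le c_0\lambda^{\a/p'}\|T_L\D f\|_p+c(f)(\lambda L)^\beta L^{-\gamma}.
$$
In terms of $N(L)=L^{\gamma-\beta}\|T_L\D f\|_p$, this says that
$$
N(\lambda L)\le c_0\lambda^{\gamma-\beta+\a/p'}N(L)+c(f)\lambda^\gamma,\qquad L\ge\Lambda.
$$
Since $\gamma<\beta-\a/p'$, we can fix $\lambda\ge2$ so that the coefficient of $N(L)$ is at most $1/2$. By \eqref{smoothing}, $N$ is bounded on $[1,\lambda\Lambda]$ by some number $N_0$, which we take to be at least $2c(f)\lambda^\gamma$. Induction on $j$ shows that $N\le N_0$ on every interval $[1,\lambda^j\Lambda]$. Finally, by \eqref{order} and \eqref{byheat},
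$$
\|\tau_nf\|_p=\|b(\ell)\tau_n\D f\|_p\le c2^{-n\beta}\|T_{2^n}\D f\|_p\le cN_02^{-n\gamma}.
$$
Lemma~\ref{blocklemma} now gives $f\in H^p_\gamma$.
\qed

\noindent\textsc{Remark.}
The coefficient estimate of \cite[Theorem~3.4]{eignet} also follows at once. Let $\beta>\a/p'$, $\Psi=\sum_{y\in\C}a_yG(\circ,y)$, $m=\lceil1/q(\C)\rceil$, and $L=\Lambda m$. Then \eqref{lower} and \eqref{smoothing} give
$$
|\va|_p\le cL^{-\a/p'}\|T_L\D\Psi\|_p\le cq(\C)^{\a/p'-\beta}\|\Psi\|_p.
$$

\begin{thebibliography}{99}
\bibitem{cm} R.~R.~Coifman and M.~Maggioni, \emph{Diffusion wavelets}, Appl. Comput. Harmon. Anal. 21 (2006), 53--94.
\bibitem{dl} R.~A.~DeVore and G.~G.~Lorentz, \emph{Constructive approximation}, Springer, Berlin, 1993.
\bibitem{dixmier} J.~Dixmier, \emph{Op\'erateurs de rang fini dans les repr\'esentations unitaires}, Publ. Math. Inst. Hautes \'Etudes Sci. 6 (1960), 13--25.
\bibitem{fm} F.~Filbir and H.~N.~Mhaskar, \emph{A quadrature formula for diffusion polynomials corresponding to a generalized heat kernel}, J. Fourier Anal. Appl. 16 (2010), 629--657.
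\bibitem{giaquinta} M.~Giaquinta, \emph{Multiple integrals in the calculus of variations and nonlinear elliptic systems}, Princeton University Press, 1983.
\bibitem{hebisch} W.~Hebisch, \emph{A multiplier theorem for Schr\"odinger operators}, Colloq. Math. 60/61 (1990), 659--664.
\bibitem{hulanicki} A.~Hulanicki, \emph{A functional calculus for Rockland operators on nilpotent Lie groups}, Studia Math. 78 (1984), 253--266.
\bibitem{kp} G.~Kerkyacharian and P.~Petrushev, \emph{Heat kernel based decomposition of spaces of distributions in the framework of Dirichlet spaces}, Trans. Amer. Math. Soc. 367 (2015); arXiv:1210.6237.
\bibitem{lmx} X.~Liu, T.~Mao, and J.~Xu, \emph{Optimal neural network approximation via empirical least squares with deterministic samples}, arXiv:2608.06687.
\bibitem{mm} M.~Maggioni and H.~N.~Mhaskar, \emph{Diffusion polynomial frames on metric measure spaces}, Appl. Comput. Harmon. Anal. 24 (2008), 329--353.
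\bibitem{eignet} H.~N.~Mhaskar, \emph{Eignets for function approximation on manifolds}, Appl. Comput. Harmon. Anal. 29 (2010), 63--87; arXiv:0909.5000.
\bibitem{mnpw} H.~N.~Mhaskar, F.~J.~Narcowich, J.~Prestin, and J.~D.~Ward, \emph{$L^p$ Bernstein estimates and approximation by spherical basis functions}, Math. Comp. 79 (2010); arXiv:0810.5075.
\bibitem{ward} J.~P.~Ward, \emph{$L^p$ Bernstein inequalities and inverse theorems for RBF approximation on $\RR^d$}, J. Approx. Theory 164 (2012), 1577--1593.
\bibitem{wenzel} T.~Wenzel, \emph{Sharp inverse statements for kernel approximation: Superconvergence and saturation}, arXiv:2601.01808.
\end{thebibliography}

\end{document}
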